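# Optimal Finite Time Accuracy of a Scalar System with Unknown Time-Varying Delay via Intermittent Control and Finitely Many Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ma obtained finite time stability (FnTSta) of a delayed system by aperiodically intermittent control (AIC) and quantized control (QC). This brief determines how much communication the task needs. We take their scalar system, with an unknown delay that varies arbitrarily in $[0,\bar\tau]$, and allow every deterministic causal controller that receives at most $N$ messages. Messages may be event-triggered and of any length, and the input amplitude is free. For every schedule, the least worst-case error after $K$ windows with control spans $\theta_0,\dots,\theta_{K-1}$ has exact order $N^{-m}$, where $m=\sum_k\lfloor\theta_k/\bar\tau\rfloor$. FnTSta for all such delays is impossible if transmissions do not accumulate. When the spans exceed $\bar\tau$, are not multiples of it and satisfy a separation condition, we find the leading constant in closed form and attain it with $N$ bits. For periodic schedules of this kind, we find the best exponential rate at $R$ transmissions per unit time, up to $o(1)$ as $R\to\infty$. A power-law lower bound persists for arbitrarily slowly varying delays. Finally, sampled feedback through the Liu–Ma quantizer achieves error $O(N^{-m})$ for Lipschitz neural networks.

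## I. Introduction

Finite time stability (FnTSta) requires the error of a system to vanish exactly after a settling time [2]. Delays make this difficult, since an old error keeps acting after the present one has reached zero [3]. A sign term in the controller can reject this action without knowledge of the delay [4], but it must be fed with the state continuously. Two standard techniques aim to reduce the use of the feedback channel.

**Saving in time.** Aperiodically intermittent control (AIC) acts only on prescribed spans, which may have different lengths [5].

**Saving in amplitude.** Quantized control (QC) sends rounded values, usually on a logarithmic scale [6], [7].

Liu and Ma [1] combined the two. They proved FnTSta for bounded, possibly non-differentiable delays, provided that the delay bound is less than the infimum of the control spans. Sufficient conditions have also been given for other networks under intermittent quantized control [8] and under event-triggered control [9]. Recent work obtains fixed-time stabilization of nilpotent systems when the unknown delay is in the input or the measurement, rather than in the plant [10]. These are achievability results, and they leave open **how many transmissions are necessary**.

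Without state delay, this question belongs to data-rate theory [11]. For $\dot e=ae+u$, accuracy $\varepsilon$ at a fixed time costs $O(\ln(1/\varepsilon))$ bits, and one exact message gives zero error. Decay rate $\lambda$ corresponds to $(a+\lambda)/\ln2$ bits per unit time, and event timing can reduce the number actually sent. This reduction is analysed in [12] for an unknown delay in the channel. We know of no earlier sharp bound on the number of transmissions for an unknown delay in the state, even under uninterrupted control.

For the scalar system of [1], our contributions are the following.

**(1) A lower bound for all deterministic causal controllers.** With $N$ messages of any length, the worst-case error after $K$ windows is at least $(1-o(1))C_KN^{-m}$. Here $m$ counts the whole delay bounds that fit into the individual control spans, and $C_K$ is explicit. This holds for every schedule when the delay may vary arbitrarily fast. A possibly weaker power law holds under any bound on the delay derivative.

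**(2) The constant is sharp.** Under Assumption 1 below, which the example of [1] satisfies, $N$ bits attain the bound asymptotically. For periodic schedules satisfying this assumption, we also obtain the optimal decay rate at high transmission rates.

**(3) The exponent is sharp for every schedule.** It is attained by sampled feedback through the quantizer of [1], and this upper bound extends to Lipschitz neural networks.

Some ingredients are classical. Resetting the state by a pulse at a threshold comes from [13], and one-bit level-crossing feedback from [14]. Lemma 2 is a causal analogue of the fact that Lipschitz functions have $\varepsilon$-entropy of order $1/\varepsilon$ [15]. Accuracies that are powers of a sampling step are familiar from sliding modes [16], where the power is the sliding order.

Section II gives the model and three lemmas. Section III proves the bounds for the scalar system, and Section IV treats neural networks. Section V evaluates the constants, and Section VI concludes.

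## II. Preliminaries

One coordinate of the system in [1] is
$$\dot e(t)=ae(t)+be(t-\tau(t))+u(t),\qquad a\ge0,\ b>0,\tag{1}$$
with a continuous initial function $\phi$ on $[-\bar\tau,0]$, where $\bar\tau>0$. A *delay* is a Borel function $\tau:[0,\infty)\to[0,\bar\tau]$. For each locally integrable $u$ there is a unique solution.

**Definition 1.** An AIC schedule is a sequence $0=t_0<t_1<\cdots\to\infty$. Window $k$ consists of the control time span (CTS) $[t_{2k},t_{2k+1}]$, of length $\theta_k$, and the rest time span (RTS) $(t_{2k+1},t_{2k+2})$, of length $\beta_k$.

Put
$$j_k=\lfloor\theta_k/\bar\tau\rfloor,\qquad r_k=\theta_k-j_k\bar\tau,\qquad L_k=\bar\tau-r_k\in(0,\bar\tau].$$
Let $s_k=\min\{L_k,\beta_k,a^{-1}\ln(1+a/b)\}$, where the last entry means $1/b$ if $a=0$, and let
$$G_k=b\exp\big((a+b)(\beta_k-s_k)\big)\int_0^{s_k}\exp(as)\,ds.$$
Direct integration shows that $G_k=Y(\beta_k)$, where
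$$\dot Y(s)=aY(s)+b\max\{Y(s),\mathbf 1_{[0,L_k]}(s)\},\qquad Y(0)=0.\tag{2}$$
For a horizon of $K\ge1$ windows define, with $0^0=1$,
$$m=\sum_{k<K}j_k,\qquad C_K=m^m\prod_{k<K}\frac{G_k}{2}(bL_k)^{j_k}.\tag{3}$$
When discussing one window, we shift its start to time $0$, drop the index $k$, and write $s_*$ for $s_k$.

**Assumption 1** (used only in Theorems 2 and 3). For all $k$, we have $j_k\ge1$, $r_k>0$ and $r_k+\beta_k+r_{k+1}>\bar\tau$.

The last inequality follows from $r_k>0$ whenever $\beta_k\ge\bar\tau$.

**Definition 2.** A *scheme* assigns to each initial function under consideration and each delay a locally integrable input $u$, vanishing on every RTS, and a set $S\subset[0,\infty)$ of transmission times, finite in bounded intervals. For every $t\ge0$ we require:

1. $S\cap[0,t]$ and $u|_{[0,t]}$ depend only on $\phi$ and $\tau|_{[0,t]}$.
2. There is a locally integrable function on $[t,\infty)$, the *plan at $t$*, which depends only on $\phi$ and $\tau|_{[0,t]}$. It equals $u$ from $t$ until the first transmission strictly after $t$, or forever if there is none.

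**Remark 1.** This covers any deterministic sensor that watches the state continuously, together with any actuator driven by a clock and the messages received. A message may contain the entire past of the state and of the delay. Between messages the actuator may generate any waveform. The restriction is that it learns nothing there except that no message has arrived.

For a compact interval $J$, let $n(J)$ be the number of transmissions in its interior. Let $\operatorname{osc}(J)$ be the length of $e(J)$, and let $\operatorname{osc}_0(J)$ be the length of the smallest interval containing $e(J)$ and $0$. Put $\|\phi\|_*=\operatorname{osc}_0([-\bar\tau,0])$. This lies between $\max|\phi|$ and $2\max|\phi|$, and equals $|\phi|$ for constant $\phi$.

**Definition 3.** The optimal accuracy is
$$E_K(N)=\inf\ \sup_{\|\phi\|_*\le1,\ \tau}|e(t_{2K})|,$$
where the infimum is over schemes that always make at most $N$ transmissions in $[0,t_{2K})$.

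For the lower bounds we fix a scheme and $\phi$, and build a continuous delay from left to right, starting with $\tau(0)=0$. We say that a property *can be forced* if some continuous extension of the delay built so far produces it. By Definition 2, later extensions do not alter the past. Where no choice is specified, the delay is held constant.

**Lemma 1.** Fix a continuous delay and the solution up to time $t$, and an integrable input on $[t,T]$. The solution for any Borel extension of the delay is a uniform limit on $[t,T]$ of solutions for continuous extensions.

*Proof.* Take continuous extensions $\tau_i$, with values in $[0,\bar\tau]$, converging almost everywhere to the given extension $\tau$. Gronwall's inequality bounds the distance between the solutions by
$$b\exp\big((a+b)(T-t)\big)\int_t^T|e(s-\tau_i(s))-e(s-\tau(s))|\,ds.$$
This tends to zero by dominated convergence. ∎

**Lemma 2.** Let $J=[x,x+w]$ with $0<w<\bar\tau$, let the delay be fixed up to $x$, and put $\Omega=\operatorname{osc}([x+w-\bar\tau,x])$. For $0<\epsilon<1$ and $\nu_\epsilon=(9/\epsilon)^3$, one can force
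$$\operatorname{osc}(J)\ge(1-\epsilon)\frac{bw\Omega}{n(J)+\nu_\epsilon}.$$

*Proof.* Assume $\Omega>0$. Put $B=bw\Omega$, $\xi=\epsilon/9$ and $\delta_i=\xi Bi^{-3/2}$. Let $s^+$ and $s^-$ be a maximum point and a minimum point of $e$ on $[x+w-\bar\tau,x]$. Both delays $t-s^\pm$ lie in $[0,\bar\tau]$ for $t\in J$.

We proceed in rounds $[x_{i-1},x_i]$, with $x_0=x$, and write $\omega_i=\operatorname{osc}([x,x_i])$. In round $i$, take the plan at $x_{i-1}$ as the input. The solutions for the delays $t-s^\pm$ have a difference $d$ satisfying $\dot d=ad+b\Omega$ and $d(x_{i-1})=0$. By Lemma 1, there are two continuous extensions whose solutions under this plan satisfy
$$e^+(t)-e^-(t)\ge b\Omega(t-x_{i-1})-\delta_i,\qquad x_{i-1}\le t\le x+w.$$

Let $x'$ be the first time at which one of $e^\pm$ is at distance $\delta_i$ from the interval $e([x,x_{i-1}])$, and follow the corresponding extension. If there is no such time, put $x'=x+w$ and follow either extension. The round ends at $x'$ or at the next transmission, whichever comes first. Until then the actual solution is the planned one.

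Both $e^+(x')$ and $e^-(x')$ are within $\delta_i$ of $e([x,x_{i-1}])$. Hence $b\Omega(x_i-x_{i-1})\le\omega_{i-1}+3\delta_i$. Since $3\sum i^{-3/2}<8$, summation gives
$$b\Omega(x_i-x)\le i\omega_i+8\xi B.\tag{4}$$
Stop after the first round $Q$ for which $Q\omega_Q\ge(1-8\xi)B$.

Suppose that round $i$ ends without stopping. Then $\omega_i<B/i$, and $x_i<x+w$ by (4). Each of the first $i$ rounds either ended with a transmission or increased the oscillation by at least $\delta_i$. The number of rounds of the second kind is at most
$$\omega_i/\delta_i\le\sqrt i/\xi\le\xi i+\xi^{-3}/4.$$
Thus $(x,x_i]$ contains at least $(1-\xi)i-\xi^{-3}/4$ transmissions.

If the process never stopped, the resulting delay, extended by zero, would produce infinitely many transmissions in $J$. So $Q$ exists. Taking $i=Q-1$ gives $(1-\xi)Q\le n(J)+\xi^{-3}$, which also holds if $Q=1$. Therefore
$$\operatorname{osc}(J)\ge\omega_Q\ge\frac{(1-9\xi)B}{n(J)+\xi^{-3}}.\qquad∎$$

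**Lemma 3.** In one window, let the delay be fixed up to $\theta$, and put $\Omega(s)=\operatorname{osc}([\theta-\bar\tau+s,\theta])$. For $0<\epsilon<1$ one can force
$$|e(\theta+\beta)|\ge(1-\epsilon)\frac G{2L}\int_0^L\Omega(s)\,ds.$$

*Proof.* We define two extensions. At time $\theta+s$, for $0<s\le s_*$, let the delayed argument be the last maximum point, respectively the last minimum point, of $e$ on $[\theta-\bar\tau+s,\theta]$. These points are monotone in $s$, so both delays are Borel. For $s>s_*$ use zero delay.

Since $u=0$ on the RTS, the two final values differ by
$$b\exp\big((a+b)(\beta-s_*)\big)\int_0^{s_*}\exp(a(s_*-s))\,\Omega(s)\,ds\ \ge\ \frac G{s_*}\int_0^{s_*}\Omega\ \ge\ \frac GL\int_0^L\Omega.$$
The first step is Chebyshev's integral inequality for two nonincreasing functions. The second uses $s_*\le L$ and the monotonicity of $\Omega$. One of the final values has modulus at least half their difference. Now apply Lemma 1. ∎

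## III. Optimal accuracy under AIC with finitely many transmissions

### A. Lower bound for every schedule

**Theorem 1.** Fix any schedule, $K\ge1$ and $0<\eta<1$. There is $\nu>0$ such that, for every scheme and every $\phi$, some continuous delay gives
$$|e(t_{2K})|\ge(1-\eta)\frac{C_K\,|\phi(0)|}{\big(n([0,t_{2K}])+\nu\big)^m}.$$
In particular, $\liminf_{N\to\infty}N^mE_K(N)\ge C_K$.

*Proof.* We show that in one window one can force
$$|e(\theta+\beta)|\ge(1-\eta)\frac G2\Big(\frac{jbL}{n+\nu}\Big)^j|e(0)|,\qquad n=n([0,\theta]),\tag{5}$$
where $\nu$ depends only on $a,b,\bar\tau,\theta,\beta,\eta$. The theorem then follows by using (5) in each window with $\eta/K$ in place of $\eta$. Indeed, the weighted arithmetic–geometric mean inequality gives
$$\prod_{k<K}\Big(\frac{j_k}{n_k+\nu_k}\Big)^{j_k}\ge\Big(\frac{m}{\sum_{k<K}(n_k+\nu_k)}\Big)^m.$$
By symmetry, assume that $A=e(0)>0$.

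**Case 1: $j=0$.** Time $0$ belongs to $[\theta-\bar\tau+s,\theta]$ for $0\le s\le L$. If $e(\theta)\le0$, then $\Omega(s)\ge A$ and Lemma 3 gives (5). If $e(\theta)>0$, hold the delayed argument at $0$ during the first $s_*$ time units of the RTS, and then use zero delay. This gives $e(\theta+\beta)\ge GA$, and Lemma 1 yields (5).

For $j\ge1$, choose $\epsilon\in(0,1)$ and an integer $P\ge1$ with
$$(1-\epsilon)^{j+2}\Big(\frac P{P+j}\Big)^{j+1}\ge1-\eta.$$
Put $w=L/(P+j)$ and $z=r+jw$. For $1\le l\le j$ and $1\le i\le P$, let $J_{l,i}$ be the interval of length $w$ with left endpoint
$$x_{l,i}=z+(i-1)w+(l-1)(\bar\tau-w).$$
Since $z+Pw=\bar\tau$ and $(P+1)w\le\bar\tau$, the following hold.

- Ordered by $l$ and then by $i$, the intervals follow one another in the CTS with disjoint interiors.
- The interval $[x_{l,i}+w-\bar\tau,x_{l,i}]$ contains $[0,z]$ if $l=1$, and contains $J_{l-1,i}$ if $l\ge2$.
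- The last intervals start at $x_{j,i}=\theta-\bar\tau+iw$.

Hold the delay constant until time $z$.

**Case 2: $j\ge1$ and $|e(z)|\le\epsilon A$.** Then $\operatorname{osc}([0,z])\ge(1-\epsilon)A$. Apply Lemma 2 to all the $J_{l,i}$ in chronological order. With $X_{l,i}=n(J_{l,i})+\nu_\epsilon$, we obtain
$$\operatorname{osc}(J_{j,i})\ge(1-\epsilon)^{j+1}A(bw)^j\prod_{l=1}^jX_{l,i}^{-1}.$$
Two uses of the arithmetic–geometric mean inequality give
$$\frac1P\sum_{i=1}^P\prod_{l=1}^jX_{l,i}^{-1}\ge\Big(\prod_{l,i}X_{l,i}\Big)^{-1/P}\ge\Big(\frac{jP}{n+jP\nu_\epsilon}\Big)^j.$$
The function in Lemma 3 satisfies $\Omega(s)\ge\operatorname{osc}(J_{j,i})$ for $(i-1)w\le s\le iw$. Hence
$$\frac1L\int_0^L\Omega\ge\Big(\frac{(1-\epsilon)P}{P+j}\Big)^{j+1}\Big(\frac{jbL}{n+jP\nu_\epsilon}\Big)^jA.$$
Lemma 3 now gives (5) for any $\nu\ge jP\nu_\epsilon$.

**Case 3: $j\ge1$ and $|e(z)|>\epsilon A$.** Here the scheme has removed the error too late, and it loses a whole power of $n$. Below, $c$ denotes positive constants depending only on $a,b,\bar\tau,\theta,\beta,\eta$.

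Put $M_l=\max_{J_{l,1}}|e|$, so that $M_1>\epsilon A$. For $l\ge2$, either $|e(x_{l,1})|\ge M_{l-1}/2$, or Lemma 2 applies to $J_{l,1}$ with $\Omega\ge M_{l-1}/2$. In both situations we can force $M_l\ge cM_{l-1}/(n+1)$. Thus $M_j\ge cA(n+1)^{1-j}$.

If $|e(\theta)|\ge M_j/2$, zero delay makes $|e|$ increase on the RTS, and we use Lemma 1. Otherwise $\Omega(s)\ge M_j/2$ for $0\le s\le w$, and we use Lemma 3. Either way, for all $\nu\ge1$,
$$|e(\theta+\beta)|\ge cA(n+1)^{1-j}\ge c\nu A(n+\nu)^{-j}.$$
This gives (5) once $c\nu\ge G(jbL)^j/2$. ∎

**Corollary 1.** For every schedule, every scheme and every $\phi$ with $\phi(0)\ne0$, there is a continuous delay such that $e(t_{2k})\ne0$ for all $k$. Hence no scheme achieves FnTSta of (1) for all continuous delays.

*Proof.* Force (5) in every window. ∎

**Remark 2.** This does not contradict [1], where the sign term reads the state continuously. It shows that the closed loop of [1] cannot be implemented with locally finitely many messages, although its signals are quantized.

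### B. Attaining the constant

**Theorem 2.** Under Assumption 1, for each fixed $K$,
$$E_K(N)=(1+o(1))\,C_KN^{-m}\qquad(N\to\infty).$$
The upper bound is attained by a scheme that sends at most $N$ bits in total. Thus, as $\varepsilon\to0$, accuracy $\varepsilon$ requires $(1+o(1))(C_K/\varepsilon)^{1/m}$ messages, and asymptotically that many bits suffice.

*Proof.* We use a parameter $p\to\infty$. All $O$ and $o$ terms are uniform in $\phi$ and in the delay. Suppose that at the start of a window
$$|e|\le DA\ \text{ on }[-\bar\tau,0],\qquad \operatorname{osc}_0([-L',0])\le A.\tag{6}$$
Here $A$ is a number computed in advance, while $D\ge1$ and $L'\in(L,\bar\tau]$ do not depend on $p$. In the first window, (6) holds with $A=D=1$ and $L'=\bar\tau$. We show that $(1+o(1))jp$ bits suffice to obtain (6) in the next window, with $A$ replaced by
$$A^+=(1+o(1))\frac G2\Big(\frac{bL}p\Big)^jA.\tag{7}$$
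By scaling, take $A=1$.

**Phase I: the CTS.** Put
$$\zeta=p^{-j-1},\qquad y_l=l(\bar\tau+\zeta),\qquad x_l=\theta-(j+1-l)(\bar\tau+\zeta).$$
For large $p$, the CTS is divided into consecutive intervals $H_0,I_1,H_1,\dots,I_j,H_j$. Here $I_l=[x_l,y_l]$ has length $L+(j+1)\zeta$, and $H_l=[y_l,x_{l+1}]$ has length $r-j\zeta$. Give $I_l$ the threshold $\rho_l$ and $H_l$ the threshold $\sigma_l$, where
$$\rho_l=\tfrac12(bL/p)^l,\qquad\sigma_l=\rho_l\,p^{-1/(l+2)}\qquad(0\le l\le j).$$
Each term of the sequence $\rho_0,\sigma_0,\rho_1,\dots,\rho_j,\sigma_j,\zeta$ is $o(1)$ times the preceding one. Also $\sigma_{l-1}/\sigma_l=o(p)$.

On an interval with threshold $\rho$, use the following rules. A *pulse* is a constant input of duration $\zeta$, cut off if the interval ends.

- *Reset.* At the start, send $e$ rounded to accuracy $\zeta$. Apply a pulse whose integral is minus this value.
- *Hold.* Afterwards, whenever $|e|$ reaches $\rho$ inside the interval, send its sign. Apply a pulse with integral $-\rho\operatorname{sgn}e$.
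- *Offset.* Add a constant input $-bc$. Take $c=0$ except on $I_1$. There $c$ is the midpoint of $e([x_1-\bar\tau,x_1])$, rounded to accuracy $\zeta$ and sent with the reset message.

Let $f(t)=ae(t)+be(t-\tau(t))-bc$. As long as $|e|\le D+1$, we have $f=O(1)$. During a reset, $e$ therefore stays within $O(\zeta)$ of the segment joining its starting value to $0$, and it ends at $O(\zeta)$. A hold pulse has amplitude $\rho/\zeta\to\infty$, so it moves $e$ monotonically from $\pm\rho$ to $O(\zeta)$.

Consequently $|e|\le\rho$ from the end of the reset to the end of the interval. Since later thresholds are smaller, $|e|\le(1+o(1))\rho$ on the remainder of the CTS. In particular, the bound $D+1$ is never reached.

Each completed hold pulse cancels exactly the value that triggered it. Between consecutive sign messages in one interval we thus have $|\int f|=\rho$. If $|f|\le W$ after the reset, an interval of length $\ell$ contains at most $1+W\ell/\rho$ sign messages. We estimate $W$ on each interval.

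- On $H_0$ we have $W=O(1)$, which gives $O(\sqrt p)$ messages.
- On $I_1$ the delayed argument is at least $x_1-\bar\tau=-L-j\zeta\ge-L'$. By (6) and the description of the reset, $\operatorname{osc}([x_1-\bar\tau,x_1])\le1+o(1)$. All values on $I_1$, including $e(x_1)$, are $o(1)$. Hence $W=(1+o(1))b\rho_0$.
- On $I_l$ with $l\ge2$, the delayed argument is at least $x_{l-1}+\zeta$. Hence $W=(1+o(1))b\rho_{l-1}$.
- On $H_l$ with $l\ge1$, the delayed argument is at least $y_{l-1}+\zeta$. Hence $W=O(\sigma_{l-1})$, which gives $o(p)$ messages.

Each $I_l$ thus uses at most $(1+o(1))bL\rho_{l-1}/\rho_l=(1+o(1))p$ sign messages. The $2j+1$ reset messages have $O(\ln p)$ bits each. The total is at most $(1+o(1))jp$ bits.

**Phase II: the RTS.** Put $Z(s)=\sigma_j+\int_\theta^{\theta+s}|\dot e|$. Then $|e|\le Z(s)$ on $[y_j+\zeta,\theta+s]$. At time $\theta+s$, the delayed argument is at least $x_j+\zeta+s$. Therefore, almost everywhere,
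$$\dot Z\le aZ+b\max\big\{Z,\ (1+o(1))\rho_j\mathbf 1_{[0,L+(j+1)\zeta]}(s)\big\},\qquad Z(0)=o(\rho_j).$$
After division by $\rho_j$, the forcing term converges in $L^1$ to that of (2). Gronwall's inequality gives $Z(\beta)\le(G+o(1))\rho_j$. Hence
$$\operatorname{osc}_0([y_j+\zeta,\theta+\beta])\le Z(\beta)+\sigma_j\le A^+$$
for a number $A^+$ of the form (7).

The interval on the left has length $r_k+\beta_k-o(1)$. By Assumption 1, we can choose the next $L'$ with $L_{k+1}<L'<\min\{r_k+\beta_k,\bar\tau\}$. On the last $\bar\tau$ time units of the window, $|e|\le\max\{(1+o(1))\rho_j,A^+\}$. So (6) holds again, with $D=\max\{1,2/G\}$.

Over $K$ windows we send at most $(1+o(1))mp$ bits. Choose $p=(1-o(1))N/m$ so that this is at most $N$. Multiplying (7) over the windows gives $|e(t_{2K})|\le(1+o(1))C_KN^{-m}$. Theorem 1 gives the matching lower bound. ∎

Next, let $\lambda(R)$ be the supremum of all $\lambda$ for which some scheme satisfies
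$$\limsup_{t\to\infty}\frac{n([0,t])}t\le R,\qquad\limsup_{t\to\infty}\frac{\ln|e(t)|}t\le-\lambda$$
for every delay and every $\phi$ with $\|\phi\|_*\le1$.

**Theorem 3.** Let $\theta_k=\theta$ and $\beta_k=\beta$ for all $k$, put $T_0=\theta+\beta$, and suppose that Assumption 1 holds. Then
$$\lambda(R)=\frac1{T_0}\Big(j\ln\frac{RT_0}{jbL}+\ln\frac2G\Big)+o(1)\qquad(R\to\infty).$$

*Proof.* Take $\phi\equiv1$ and force (5) in every window, with the same $\eta$ and $\nu$. Concavity of the logarithm gives
$$\frac{\ln|e(KT_0)|}K\ge\ln\frac{(1-\eta)G}2+j\ln\frac{jbL}{n([0,KT_0])/K+\nu}.$$
Letting $K\to\infty$, then $R\to\infty$, and then $\eta\to0$ proves the upper bound on $\lambda(R)$.

Conversely, in the proof of Theorem 2 the same $D$ and $L'$ serve all windows, so (7) holds uniformly in $k$. Within each window $|e|=O(A)$. Repeating that scheme forever, with a suitable $p=(1-o(1))RT_0/j$, proves the lower bound. ∎

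### C. Slowly varying delays

The delays in Theorem 1 are continuous but may vary quickly. The need for polynomially many messages does not depend on this.

**Theorem 4.** Let $\mu>0$, $T\ge\bar\tau$ and $M=\lfloor T/\bar\tau\rfloor$. There is $c>0$ with the following property. For every schedule and every scheme making at most $N\ge1$ transmissions in $[0,T)$, some $\phi$ with $\|\phi\|_*\le1$ and some $\mu$-Lipschitz delay give
$$\max_{[T-\bar\tau,T]}|e|\ge cN^{-M}.$$

*Proof.* It suffices to treat large $N$. Choose $0<\ell<d<\bar\tau$ with $[Md-\ell,Md]\subset[T-\bar\tau,T]$. Put
$$w=\frac{\ell}{3^M(N+1)},\qquad\phi(s)=\tfrac12\sin(2\pi s/w),\qquad\mu'=\frac\mu{1+\mu}.$$
Divide $[-\ell,0]$ into $N+1$ equal cells. To a cell with midpoint $y$ attach the family $J_0,\dots,J_M$, where $J_l$ is the interval with midpoint $y+ld$ and length $3^lw$. All these intervals have disjoint interiors, and the middle third of $J_l$ is $J_{l-1}+d$.

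Let $V(J)=\min_v\int_J|e-v|$, which is a seminorm of $e|_J$. Then $V(J_0)=w/\pi$. The delay will equal $d$ outside the middle thirds. We define it on the intervals with $l\ge1$ in chronological order.

Let $v$ be a median of $e$ on $J_{l-1}$. There is a measurable $\chi$ on $J_{l-1}$ with $|\chi|\le1$, $\int\chi=0$ and $\chi(e-v)=|e-v|$. The two maps
$$t^\pm(s)=s+d\pm\mu'\int_{\min J_{l-1}}^s\chi$$
are increasing bijections from $J_{l-1}$ onto the middle third of $J_l$. Define two delays there by $\tau(t^\pm(s))=t^\pm(s)-s$. They equal $d$ at the endpoints, have Lipschitz constant at most $\mu'/(1-\mu')=\mu$, and lie in $[0,\bar\tau]$ for large $N$.

Use the plan at the start of $J_l$ as the input. All delayed arguments precede $J_l$, and the two solutions agree on its first third. On its last third, variation of constants and the substitutions $t=t^\pm(s)$ show that their difference is
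$$b\int_{J_{l-1}}(e(s)-v)\big(2\mu'\chi(s)+O(w)\big)\,ds\ge b\mu'V(J_{l-1})$$
for large $N$. The seminorm of the difference on $J_l$ is therefore at least $b\mu'wV(J_{l-1})$. So one of the two planned solutions satisfies
$$V(J_l)\ge\tfrac12b\mu'w\,V(J_{l-1}).\tag{8}$$
Use its delay on $J_l$, whether or not a transmission then occurs.

There are $N+1$ families, so one of them has no transmission in the interior of any of its intervals. Along that family, (8) holds for the actual solution. Hence
$$\max_{J_M}|e|\ge\frac{V(J_M)}{3^Mw}\ge\frac1\pi\Big(\frac{b\mu'w}6\Big)^M\ge cN^{-M}.\qquad∎$$

## IV. Synchronization accuracy of neural networks with delays

The master–slave networks of [1] have the error dynamics
$$\dot e_i=-d_ie_i+\sum_la_{il}\tilde f_l(e_l(t))+\sum_lb_{il}\tilde g_l(e_l(t-\tau_{il}(t)))+u_i.\tag{9}$$
Here $d_i>0$ and $0\le\tau_{il}(t)\le\bar\tau$. The activation differences satisfy $|\tilde f_l(v)|\le L_f|v|$ and $|\tilde g_l(v)|\le L_g|v|$. Write $\|\cdot\|$ for the maximum norm, and put
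$$U(t)=\max_{[t-\bar\tau,t]}\|e\|,\qquad\Lambda=\max_i\Big(d_i+L_f\sum_l|a_{il}|+L_g\sum_l|b_{il}|\Big).$$
Then $\|\dot e(t)-u(t)\|\le\Lambda U(t)$.

Let $q$ be any quantizer with $|q(v)-v|\le\bar\gamma|v|$, where $0\le\bar\gamma<1$. The generalized quantizer of [1] has this property. Divide CTS $k$ into $\lceil\theta_k/h\rceil$ equal steps, of length $h_k\le h$. On the step $[s,s+h_k)$ apply
$$u_i(t)=-q(e_i(s))/h_k.\tag{10}$$
This is the controller of [1], sampled and without its constant sign term.

**Theorem 5.** Put $c_1=8\Lambda/(1-\bar\gamma)$ and $c_2=8+4\Lambda\bar\tau$. For every schedule and every $K$, there is $h_0>0$ such that, for $h\le h_0$, all delays and all initial functions, (9) and (10) give
$$U(t_{2K})\le(c_1h)^m\,U(0)\prod_{k<K}c_2\exp(\Lambda\beta_k).$$

*Proof.* Consider one window. Write $h$ for $h_k$, and normalize the bound on the starting history to $U(0)\le1$. Put $\kappa=(1+\bar\gamma)/2$. For small $h$ we have $\kappa^{\min\{\bar\tau,\beta\}/h}\le c_1h\le1$. The function
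$$\psi(t)=\sup_{l=0,1,\dots}(c_1h)^l\min\{1,\kappa^{(t-l\bar\tau)/h}\}$$
is nonincreasing and equals $1$ for $t\le0$. It satisfies $\psi(t+h)\ge\kappa\psi(t)$ and $\psi(t)\ge c_1h\,\psi(t-\bar\tau)$.

**Phase I: the CTS.** We show by induction that $\|e\|\le\psi$ at the grid points and $\|e\|\le4\psi$ throughout. Assume this up to a grid point $s$, and let $X=\max_{[s,s+h]}\|e\|$. Since $|v-\vartheta q(v)|\le|v|$ for $0\le\vartheta\le1$,
$$X\le\psi(s)+h\Lambda\max\{X,4\psi(s-\bar\tau)\}.$$
Here $h\Lambda\le1/8$ and $4h\Lambda\psi(s-\bar\tau)\le\frac{1-\bar\gamma}2\psi(s)$. Thus $X\le2\psi(s)\le4\psi(s+h)$, and
$$\|e(s+h)\|\le\bar\gamma\psi(s)+\tfrac{1-\bar\gamma}2\psi(s)=\kappa\psi(s)\le\psi(s+h).$$

**Phase II: the RTS.** Separating the terms with $l\ge j$ from those with $l<j$ gives
$$\psi(\theta-\bar\tau+s)\le(c_1h)^j+(c_1h)^{j-1}\kappa^{s/h},\qquad s\ge0.\tag{11}$$
In particular, $\|e(\theta)\|\le2(c_1h)^j$. Let $Z(s)=\max_{[\theta,\theta+s]}\|e\|$. Then
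$$Z(s)\le2(c_1h)^j+4\Lambda\int_0^{\bar\tau}\psi(\theta-\bar\tau+s')\,ds'+\Lambda\int_0^sZ.$$
We have $4\Lambda/c_1=1-\kappa\le\ln(1/\kappa)$. Hence (11) and Gronwall's inequality give
$$Z(\beta)\le(3+4\Lambda\bar\tau)\exp(\Lambda\beta)(c_1h)^j.$$
If $\beta<\bar\tau$, then on $[\theta+\beta-\bar\tau,\theta]$ we also have $\|e\|\le4\psi(\theta-\bar\tau+\beta)\le8(c_1h)^j$. So $U(\theta+\beta)\le c_2\exp(\Lambda\beta)(c_1h)^j$. Multiplying over the windows completes the proof. ∎

**Corollary 2.** For system (1), every schedule and every fixed $K$, we have $E_K(N)=\Theta(N^{-m})$ as $N\to\infty$.

*Proof.* System (1) is (9) for one neuron with identity activations. Controller (10) uses at most $t_{2K}/h+K$ transmissions. Combine Theorems 1 and 5. ∎

**Remark 3.** The exponent in Theorem 5 is therefore optimal over the class (9), although a particular network may do better. The condition $\bar\tau<\inf_k\theta_k$ of [1] ensures that every window contributes at least one power of $N$. The remainders $r_k$ do not add up in the exponent across an RTS, however short it is.

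## V. Numerical examples

The following values are evaluations of (3) for system (1).

First take the coefficients and schedule used in the example of [1]:
$$a=7.7,\qquad b=0.06,\qquad\bar\tau=0.5,\qquad\theta_k=0.8+0.1\sin k,\qquad\beta_k=0.2.$$
Then $j_k=1$, $r_k\ge0.2$ and $r_k+\beta_k+r_{k+1}\ge0.6$. So Assumption 1 holds and $m=K$. We find $G_0\approx0.0286$, $G_1\approx0.0216$ and $G_2\approx0.0208$. Theorem 2 gives $E_K(N)\sim C_KN^{-K}$, with
$$C_1\approx1.7\times10^{-4},\qquad C_2\approx5.1\times10^{-8},\qquad C_3\approx2.4\times10^{-11}.$$

Next take $a=0$ and $b=\bar\tau=1$. The three periodic schedules below all have horizon $7.5$ and total control time $4.5$.

| $K$ | $\theta$ | $\beta$ | $m$ | Optimal accuracy $E_K(N)$ |
|---|---|---|---|---|
| 1 | 4.5 | 3 | 4 | $\sim4\exp(2.5)\,N^{-4}$ |
| 3 | 1.5 | 1 | 3 | $\sim\frac{27}{512}\exp(1.5)\,N^{-3}$ |
| 5 | 0.9 | 0.6 | 0 | $\ge20^{-5}\exp(2.5)$ for every $N$ |

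Thus the fraction of time under control does not determine the order of the communication cost.

## VI. Conclusion

For the scalar system of [1] with an arbitrarily varying unknown delay, the best accuracy with $N$ transmissions has order $N^{-m}$, where $m=\sum_k\lfloor\theta_k/\bar\tau\rfloor$. No deterministic causal quantizer, adaptive rule or event trigger improves this order, and sampled feedback through the quantizer of [1] attains it. Under Assumption 1 the constant is also determined, and messages of unlimited length are asymptotically worth no more than single bits.

Two questions remain open: the exact constant when Assumption 1 fails, and the exact exponent for delays with a prescribed derivative bound. For the error over the last delay interval, Theorems 4 and 5 place the latter between $m$ and $\lfloor t_{2K}/\bar\tau\rfloor$ when $t_{2K}\ge\bar\tau$.
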